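\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,framed}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bw}{\mathbf{w}}

\title{WEFX for Restricted Additive Chores Is Guaranteed\\ Exactly When the Weights Form a Divisibility Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Wu and Zhou (2026) proved that binary additive chores admit a weighted EFX (WEFX) allocation under all entitlements.
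We determine for which entitlements this guarantee extends to restricted additive chores, where each chore costs an agent either zero or its inherent cost.
Existence was known for equal weights, and a counterexample was known for the weights $(4/9,5/9)$.
We show that, for any number of agents, WEFX is guaranteed on this domain if and only if the weights form a \emph{divisibility chain}: in sorted order, each weight is an integer multiple of the previous one.
For every other weight vector, we construct a counterexample with three types of chores and at most three distinct cost functions.
For every divisibility chain, we compute a WEFX allocation in polynomial time.
Thus WEFX is guaranteed for weights in proportion $1:3:6$, but not for $2:3:6$.
For restricted additive chores with arbitrary weights and each $n\geq2$, we also place the best approximation factor for WEFX between $\sqrt{(1+\sqrt5)/2}\approx1.272$ and $2^{1-1/n}$.
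\end{abstract}

\section{Introduction}
We consider the allocation of $m$ indivisible chores to $n$ agents with additive costs.
An allocation is envy-free up to any item (EFX)~\cite{CKM19} if no agent envies another after discarding any one of her own chores.
He and Tao~\cite{HT26} showed that such allocations can fail to exist for four or more agents, so a guarantee for all $n$ must restrict the costs.
One domain with such a guarantee consists of \emph{binary} costs, where every chore costs $0$ or $1$~\cite{TWYZ25}.
A larger one consists of \emph{restricted additive} costs, where each chore $e$ has an inherent cost $c(e)$ and every agent pays either $0$ or $c(e)$ for it~\cite{LWZ26a}.

\paragraph{Unequal Entitlements.}
When agents have different obligations, each agent $i$ has a weight $w_i$, and bundles are compared by their cost per unit of weight~\cite{CISZ21}.
The resulting notion, weighted EFX (WEFX), can fail for two agents with additive costs~\cite{SHY24}.
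Lin, Wu and Zhou~\cite{LWZ26b} proved that binary additive chores nevertheless admit an allocation that is WEFX and fractionally Pareto optimal, whatever the weights.
They also exhibited a restricted additive instance with weights $(4/9,5/9)$ that has no WEFX allocation.

The efficiency part of their theorem is lost on restricted additive chores even for two agents of equal weight~\cite{TWYZ25,LWZ26a}.
The fairness part survives for some weights and fails for others.
A two-agent counterexample does not settle the case of more agents, since an additional agent may absorb the chores that cause the conflict.
This leads to the following question.

\begin{center}\begin{minipage}{0.95\linewidth}
\textbf{Question.}
\textit{For which weight vectors does the WEFX guarantee extend from binary chores to restricted additive chores?}
\end{minipage}\end{center}

\subsection{Our Contribution}
We answer this question for every weight vector.
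Weights $w_1\leq\dots\leq w_n$ form a \emph{divisibility chain} if every ratio $w_{i+1}/w_i$ is an integer.

\paragraph{Counterexamples.}
We first show that one pair of agents whose larger weight is not a multiple of the smaller suffices for non-existence.
No choice of additional agents restores the guarantee, including an agent whose weight is a common multiple of all the others.

\begin{shaded}
\noindent\textbf{Result 1} (Theorem~\ref{thm:negative})\textbf{.}
\emph{For every weight vector that is not a divisibility chain, some restricted additive instance with three types of chores and at most three distinct cost functions has no WEFX allocation.}
\end{shaded}

These instances are close to binary.
Apart from chores of total inherent cost at most $3/2$, every chore costs $1$ to every agent.

\paragraph{A Matching Algorithm.}
We then show that no further weight vector admits a restricted additive counterexample.

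\begin{shaded}
\noindent\textbf{Result 2} (Theorem~\ref{thm:positive})\textbf{.}
\emph{If the weights form a divisibility chain, then every restricted additive instance has a WEFX allocation, which can be computed in polynomial time.}
\end{shaded}

This generalizes the existence of EFX allocations proved in~\cite{LWZ26a}.
The algorithm serves the agents from lightest to heaviest and repartitions the remaining chores in each round.
Its main ingredient is a rebalancing procedure that protects the agents already served, although they may disagree with the remaining agents about which chores are free.

\paragraph{Approximation.}
For restricted additive chores with $d$ distinct weights, rounding the weights to a chain gives a $2^{1-1/d}$-WEFX allocation (Corollary~\ref{cor:approx}).
For every $n\geq2$, no factor below $\sqrt\varphi\approx1.272$ can be guaranteed on this domain under arbitrary weights, where $\varphi$ is the golden ratio (Proposition~\ref{prop:lower}).
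For general additive costs, Springer et al.~\cite{SHY24} obtained the lower bounds $1.272$ for $n=2$ and $1.214$ for $n=3$.
Our bound matches the first and improves the second.

\subsection{Related Work}

\paragraph{Restricted Additive Chores.}
The closest works are two papers of Lin, Wu and Zhou.
For equal weights, \cite{LWZ26a} obtains EFX together with maximin share and social cost guarantees, which we do not pursue.
We borrow two of its ideas: first partition the chores that are costly to everyone, and let an agent take her zero-cost chores together with a cheapest bundle.
Our counterexamples start from the mechanism of the two-agent example in~\cite[Appendix~B]{LWZ26b}, in which the lighter agent cannot accept small chores although they are free for her.

\paragraph{Weighted Fairness.}
Weighted envy-freeness up to \emph{one} chore is achievable for all additive costs~\cite{SHY24,WZZ25}.
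For goods, WEFX allocations exist under binary additive valuations~\cite{NT25}.
Springer et al.~\cite{SHY24} treat goods for two agents with weights $1$ and an integer $k$ by cutting the goods into $k+1$ bundles.
The slots in our algorithm follow that idea.

\section{Preliminary}
Let $N=[n]$ be the agents and let $M$ be a set of $m$ chores.
Agent $i$ has a weight $w_i>0$ and a cost function $c_i$, which is additive unless stated otherwise.
An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles.
We index the agents so that $w_1\leq\dots\leq w_n$.
Only ratios of weights matter, so we do not normalize their sum.
In statements about running time, all weights and costs are rational and encoded in binary.

\begin{definition}[Restricted Additive Instances]
An instance is \emph{restricted additive} if there are inherent costs $c(e)\geq0$ with $c_i(e)\in\{0,c(e)\}$ for all $i\in N$ and $e\in M$.
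\end{definition}

We write $c(Y)=\sum_{e\in Y}c(e)$, and we let
\[
M^+=\{e\in M: c_i(e)>0\text{ for all }i\in N\},\qquad M^0=M\setminus M^+.
\]
Put $\hat c_i(Y)=\max_{e\in Y}c_i(Y\setminus\{e\})$ and $\hat c_i(\emptyset)=0$, and define $\hat c$ from $c$ in the same way.
We often use that $\hat c_i(Y)\geq c_i(Y')$ whenever $Y'\subsetneq Y$.

\begin{definition}[WEFX]
For $\alpha\geq1$, an allocation $\bX$ is \emph{$\alpha$-WEFX} if
\[
\frac{\hat c_i(X_i)}{w_i}\leq\alpha\cdot\frac{c_i(X_j)}{w_j}\qquad\text{for all }i,j\in N.
\]
It is \emph{WEFX} if this holds with $\alpha=1$.
\end{definition}

As in~\cite{LWZ26a,LWZ26b}, the discarded chore may have cost zero.
In a WEFX allocation, an agent who holds such a chore therefore has no weighted envy at all.

\section{Non-existence of WEFX without Divisibility}\label{sec:negative}
Throughout this section, we fix a weight vector $\bw$ that is not a divisibility chain.

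\paragraph{High-Level Idea.}
We scale the weights so that they can be read as target loads, and we supply one unit chore too few for everyone to reach her target.
All other chores are free for a distinguished agent $p$.
A second agent $q$ forces $p$ to reach her target, and then $p$ cannot take any free chore.
The other chores must therefore fit into the gaps of the agents who miss their targets.
A supply of small chores overflows every narrow gap.
One further chore $z$ overflows every wide gap, but is free for $q$, so it does not make the bundle of $p$ look heavier to $q$.
Since $z$ is indivisible, several agents cannot split the load evenly either.

\subsection{The Construction}

\begin{lemma}\label{lem:scale}
After rescaling $\bw$, there are agents $p,q$ such that $w_p<w_q$, the weight $w_p$ is an integer, and the fractional part of $w_q$ lies in $(0,1/2]$.
\end{lemma}
\begin{proof}
Choose $p,q$ such that $\rho=w_q/w_p>1$ is not an integer, and let $f=\lceil\rho\rceil-\rho\in(0,1)$.
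Let $x$ be the least positive integer with $xf\geq1/2$.
Then $xf<1$: this is clear if $x=1$, and otherwise both $f$ and $(x-1)f$ are below $1/2$.
Rescale so that $w_p=x$.
The fractional part of $w_q=x\rho$ is $1-xf\in(0,1/2]$.
\end{proof}

We use this scaling from now on.
For $j\in N$ and $J\subseteq N$, define
\[
k_j=\lceil w_j\rceil,\qquad g_j=w_j-(k_j-1)\in(0,1],\qquad g(J)=\sum_{j\in J}g_j.
\]
Then $g_p=1$ and $g_q\leq1/2$, so $g_q(1+w_p/w_q)<1$.
We can therefore choose a number $s$, different from every $g(J)$, such that
\begin{equation}\label{eq:s}
g_q<s<1-\frac{w_p}{w_q}\,g_q.
\end{equation}
Let $\delta=\min_{J\subseteq N}|s-g(J)|>0$ and $\eta=\frac12\min_{j\in N}g_j$.
Choose an integer $T$ so large that $\varepsilon=s/T$ satisfies
\begin{equation}\label{eq:eps}
n\varepsilon<\min\Bigl\{\eta,\ \frac{w_1}{w_n}\,\delta\Bigr\}.
\end{equation}

The instance has $\bigl(\sum_{j}k_j\bigr)-1$ \emph{unit} chores of inherent cost $1$, $T$ \emph{small} chores of inherent cost $\varepsilon$, and one chore $z$ of inherent cost $1-s+\eta$.
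The non-unit chores thus have total inherent cost $1+\eta$.
Table~\ref{tab:instance} gives the agents' costs.
By~\eqref{eq:s}, agent $q$ belongs to its second row.

\begin{table}[ht]
\centering
\caption{Cost of each chore in the counterexample}\label{tab:instance}
\begin{tabular}{lccc}
\toprule
 & unit chore & small chore & $z$\\
\midrule
Agent $p$ & $1$ & $0$ & $0$\\
Agents $j$ with $g_j<s$ & $1$ & $\varepsilon$ & $0$\\
Agents $j\neq p$ with $g_j>s$ & $1$ & $\varepsilon$ & $1-s+\eta$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
For weights in proportion $2:3:6$, take $\bw=(1,3/2,3)$, $s=0.6$ and $T=60$.
The instance has five chores with cost vector $(1,1,1)$, sixty chores with cost vector $(0,0.01,0.01)$, and one chore with cost vector $(0,0,0.65)$.
\end{example}

\subsection{Proof of Non-existence}
Suppose that $\bX$ is a WEFX allocation for this instance.
Let $u_j$ be the number of unit chores in $X_j$, and let $d_j$ be the inherent cost of the small chores in $X_j$.
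Define
\[
J=\{j: u_j<k_j\},\qquad E=\{j: u_j>k_j\}.
\]
Counting unit chores gives
\begin{equation}\label{eq:count}
\sum_{j\in J}(k_j-u_j)=1+\sum_{j\in E}(u_j-k_j).
\end{equation}

\begin{lemma}\label{lem:short}
Every $j\in J$ has $u_j=k_j-1=w_j-g_j$.
If $E=\emptyset$, then $|J|=1$.
If $E\neq\emptyset$, then $|J|\geq2$, $p\notin J$, and $c(X_j)\geq w_j$ for all $j\in J$.
\end{lemma}
\begin{proof}
If $E=\emptyset$, the claims follow from~\eqref{eq:count}.
Otherwise, let $i\in E$.
Then $\hat c_i(X_i)\geq k_i\geq w_i$, so WEFX gives $c(X_j)\geq c_i(X_j)\geq w_j$ for all $j$.
Each $j\in J$ thus holds non-unit chores of inherent cost at least $w_j-u_j$.
Summing over $J$,
\[
\sum_{j\in J}\bigl(g_j+(k_j-1-u_j)\bigr)\leq1+\eta<1+\min_{j\in N}g_j.
\]
This rules out $u_j\leq k_j-2$, and~\eqref{eq:count} then gives $|J|\geq2$.
Since $g_p=1$, the same inequality now rules out $p\in J$.
\end{proof}

\begin{lemma}\label{lem:p}
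The bundle $X_p$ consists of exactly $w_p$ unit chores and nothing else.
Consequently, $\hat c_i(X_i)\leq w_i$ for all $i\in N$.
\end{lemma}
\begin{proof}
Suppose that $p\in J$.
By Lemma~\ref{lem:short}, we have $E=\emptyset$ and $J=\{p\}$, so $u_p=w_p-1$ and $u_q=k_q$.
As $z$ is free for $q$, inequality~\eqref{eq:s} gives
\[
\frac{\hat c_q(X_q)}{w_q}\geq\frac{k_q-1}{w_q}=1-\frac{g_q}{w_q}>1-\frac{1-s}{w_p}\geq\frac{c_q(X_p)}{w_p},
\]
which violates WEFX.
Hence $u_p\geq w_p$.

Any $j\in J$ has $c_p(X_j)=u_j<w_j$, so WEFX requires $\hat c_p(X_p)<w_p$.
Thus $X_p$ cannot properly contain a set of $w_p$ unit chores.
The last claim is the WEFX condition from $i$ towards $p$.
\end{proof}

\begin{lemma}\label{lem:capacity}
Every $i\notin J$ has $d_i\leq\varepsilon$.
Every $j\in J$ with $d_j>0$ satisfies
\begin{equation}\label{eq:cap}
d_j+c_j(X_j\cap\{z\})\leq g_j+\varepsilon.
\end{equation}
Moreover, $g(J)\geq s+\delta$.
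\end{lemma}
\begin{proof}
By Lemma~\ref{lem:p}, an agent $i$ with $d_i>0$ is different from $p$.
Discarding one of her small chores gives
\[
u_i+d_i-\varepsilon+c_i(X_i\cap\{z\})\leq\hat c_i(X_i)\leq w_i.
\]
The first two claims follow, since $u_i\geq w_i$ outside $J$ and $u_i=w_i-g_i$ in $J$.
Summing the bounds on $d_i$ yields $s\leq g(J)+n\varepsilon<g(J)+\delta$.
As $|s-g(J)|\geq\delta$, we obtain $g(J)\geq s+\delta$.
\end{proof}

\begin{theorem}\label{thm:negative}
For every weight vector that is not a divisibility chain, there is a restricted additive instance with three types of chores and at most three distinct cost functions that has no WEFX allocation.
\end{theorem}
\begin{proof}
We derive a contradiction for the allocation $\bX$ above.

\paragraph{Case 1: $E=\emptyset$.}
Here $J=\{j\}$ with $j\neq p$.
Lemma~\ref{lem:capacity} gives $g_j>s$, so $c_j(z)=1-s+\eta$.
It also gives $d_j\geq s-(n-1)\varepsilon$, which is positive because $s>g_q>\eta>n\varepsilon$.
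If $z\in X_j$, then~\eqref{eq:cap} implies $1+\eta-(n-1)\varepsilon\leq1+\varepsilon$, contrary to~\eqref{eq:eps}.
So $z\in X_i$ for some $i\neq j$.
Discarding $z$ leaves agent $i$ with at least $k_i$ unit chores, and therefore
\[
\frac{\hat c_i(X_i)}{w_i}\geq1>\frac{w_j-g_j+s}{w_j}\geq\frac{c_i(X_j)}{w_j}.
\]

\paragraph{Case 2: $E\neq\emptyset$.}
By Lemma~\ref{lem:short}, every $j\in J$ with $z\notin X_j$ has $d_j\geq g_j$.
Since $g(J)\geq s+\delta$, some $h\in J$ must hold $z$, and
\[
d_h\leq s-g(J\setminus\{h\})\leq g_h-\delta.
\]
As $|J|\geq2$, we can pick $j\in J\setminus\{h\}$.
We have $0<g_j\leq d_j\leq s$ and $g_j\neq s$, so $j$ holds a small chore and $c_j(z)=0$.
By~\eqref{eq:eps},
\[
\frac{\hat c_j(X_j)}{w_j}\geq1-\frac{\varepsilon}{w_j}>1-\frac{\delta}{w_h}\geq\frac{u_h+d_h}{w_h}=\frac{c_j(X_h)}{w_h}.
\]

Both cases violate WEFX.
\end{proof}

There are finitely many allocations, and each has a strict violation.
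Non-existence therefore persists if every zero cost is replaced by a sufficiently small positive number, although the instance is then no longer restricted additive.

\section{WEFX Allocations for Divisibility Chains}\label{sec:positive}
We now assume that $\bw$ is a divisibility chain.

\paragraph{High-Level Idea.}
In round $i$, the chores that are costly to all of the agents $i,\dots,n$ are divided into $\kappa_i=(w_i+\dots+w_n)/w_i$ bundles, called \emph{slots}.
Agent $i$ takes a cheapest slot together with her zero-cost chores if the later agents would find this at least as costly as any slot.
Otherwise, she takes a most expensive slot and leaves her zero-cost chores behind.
The remaining slots are then merged and rebalanced for the next agent.

The difficulty lies in the second case.
Later rebalancing could concentrate the zero-cost chores of agent $i$ in one slot and make that slot too cheap for her.
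However, every chore that enters a slot from then on is smaller than the current difference between the highest and lowest slot costs.
We therefore establish her guarantee using only chores at least as large as this difference, and preserve a lower bound on their cost in every slot.

\subsection{Stable Partitions}
In this subsection, $\bB$ is a partition of at most $m$ chores of positive inherent cost into a fixed number of possibly empty slots.
All costs are inherent costs.
For $\theta\geq0$, let $c^{\geq\theta}(Y)=\sum_{e\in Y:\,c(e)\geq\theta}c(e)$, and define
\[
H(\bB)=\max_{Y\in\bB}c(Y),\qquad
L_\theta(\bB)=\min_{Y\in\bB}c^{\geq\theta}(Y),\qquad
\gamma(\bB)=H(\bB)-L_0(\bB).
\]
We call $\gamma(\bB)$ the \emph{spread} of $\bB$.

\begin{definition}[Stable Partition]
A partition $\bB$ with spread $\gamma$ is \emph{stable} if $\gamma=0$, or if every most expensive slot $A$ satisfies $\hat c(A)\leq L_\gamma(\bB)$.
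\end{definition}

A \emph{jump} moves a chore $e$ with $c(e)<\gamma(\bB)$ from a most expensive slot to a cheapest slot.
A quadratic bound on the number of such moves is known in scheduling~\cite{BHW97}; we include a proof.

\begin{lemma}\label{lem:jump}
Every sequence of jumps has length at most $m(m+2)$.
\end{lemma}
\begin{proof}
A jump does not increase $H$ or decrease $L_0$, so the spread never increases.
Call a slot \emph{marked} if its latest change was the arrival of a chore; initially no slot is marked.
Suppose that a marked slot is the source of a jump, and let $e$ be the chore that it last received.
The slot was cheapest just before $e$ arrived, so now $H\leq L_0+c(e)$.
Hence $e$ never moves again, and we charge the jump to $e$.
The jump unmarks the slot, so each chore is charged at most once.

Thus at most $m$ jumps have a marked source.
In a run of consecutive jumps with unmarked sources, no chore moves twice.
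There are at most $m+1$ maximal runs, each of length at most $m$.
\end{proof}

\begin{lemma}[Rebalancing]\label{lem:rebalance}
From any $\bB$, one can compute in polynomial time a stable partition $\bB'$ of the same chores into the same number of slots such that
\[
H(\bB')\leq H(\bB),\qquad L_0(\bB')\geq L_0(\bB),\qquad L_\theta(\bB')\geq L_\theta(\bB)\ \text{ for all }\theta\geq\gamma(\bB).
\]
\end{lemma}
\begin{proof}
We give a step that applies to any unstable partition and satisfies the three inequalities.
Such a step does not increase the spread, so the inequalities also hold for any sequence of steps.

Write $H$, $L=L_0$ and $\gamma=H-L>0$ for the values before the step.
Call a chore \emph{large} if it costs at least $\gamma$, and \emph{minor} otherwise.
Let $A$ be a most expensive slot with $\hat c(A)>L_\gamma$, and let $a$ be a cheapest chore in $A$.

\paragraph{Case 1: $a$ is minor.}
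Move $a$ to a cheapest slot.
This is a jump, so all slot costs stay in $[L,H]$.
No large chore moves, so $L_\theta$ is unchanged for $\theta\geq\gamma$.

\paragraph{Case 2: $a$ is large.}
Then all chores in $A$ are large.
Choose a slot $B$ minimizing $c^{\geq\gamma}(B)$, and let $b=c(B)\in[L,H]$.
The choice of $A$ gives
\begin{equation}\label{eq:largejump}
c^{\geq\gamma}(B)+c(a)<c^{\geq\gamma}(A)=H.
\end{equation}
In particular, $B\neq A$.
Move $a$ to $B$, which raises the cost of $B$ to at least $L+\gamma=H$.
Then, as long as $B$ costs at least $H$, move a minor chore from $B$ to $A$.
Such a chore is always available by~\eqref{eq:largejump}.
Let $t$ be the last chore moved.

Now $B$ has cost in $(L,H)$, because $c(t)<\gamma$.
The two slots have total cost $H+b$ throughout.
Hence $A$ now costs more than $b\geq L$, and it cost at most $b$ just before $t$ arrived.
If $A$ costs at most $H$, the step ends.
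Otherwise, $b>H-c(t)>L$, so some third slot $C$ has cost $L$, and we move $t$ on to $C$.
Then $A$ has cost in $(L,b]$, and $C$ has cost in $(L,H)$.
In either event, all slot costs lie in $[L,H]$.

Next, fix $\theta\geq\gamma$.
The only large chore that moved is $a$, so $L_\theta$ is unchanged if $\theta>c(a)$.
If $\theta\leq c(a)$, then $A$ is the only slot whose value of $c^{\geq\theta}$ decreases.
All of its original chores cost at least $\theta$, so its new value is $H-c(a)$.
By~\eqref{eq:largejump}, this exceeds the old value of $L_\gamma$, which is at least the old value of $L_\theta$.
Hence $L_\theta$ does not decrease.

\paragraph{Number of steps.}
The spread never increases, so the set of large chores only grows.
This divides the execution into at most $m+1$ phases, in each of which this set is fixed.
Within a phase, consider the partition formed by the large chores alone.
Case~1 leaves it unchanged.
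Case~2 performs a jump on it, by~\eqref{eq:largejump} and the choice of $B$.
By Lemma~\ref{lem:jump}, Case~2 occurs $O(m^3)$ times in total.
The same lemma bounds each run of Case~1 steps by $O(m^2)$.
We thus reach a stable partition after $O(m^5)$ steps.
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
A partition $\bB$ with $kr$ slots can be merged into a partition $\bB'$ with $r$ slots such that $\gamma(\bB')\leq\gamma(\bB)$, $H(\bB')\leq kH(\bB)$, and $L_\theta(\bB')\geq kL_\theta(\bB)$ for all $\theta\geq0$.
\end{lemma}
\begin{proof}
Sort the slots so that their costs are $b_1\geq\dots\geq b_{kr}$.
Let the $j$-th new slot be the union of the slots $j,j+r,\dots,j+(k-1)r$.
The last two claims hold because each new slot consists of $k$ old ones.
The new costs are non-increasing in $j$, so
\[
\gamma(\bB')=\sum_{\ell=0}^{k-1}\bigl(b_{\ell r+1}-b_{(\ell+1)r}\bigr)\leq b_1-b_{kr}=\gamma(\bB).\qedhere
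\]
\end{proof}

\subsection{A Polynomial-Time Algorithm}

\paragraph{Algorithm Overview.}
Algorithm~\ref{alg:chain} keeps each unallocated chore either in a slot or in a pool $R$.
Round $i$ starts with $\kappa_i$ slots and removes one of them.
Since $\bw$ is a divisibility chain, every $\kappa_i$ is an integer, and $\kappa_i-1=(w_{i+1}/w_i)\kappa_{i+1}$.
Lemma~\ref{lem:merge} therefore applies with $k=w_{i+1}/w_i$.

\begin{algorithm}[ht]
\caption{WEFX for Restricted Additive Chores and a Divisibility Chain}\label{alg:chain}
Partition $M^+$ arbitrarily into $\kappa_1$ slots, and let $R\gets M^0$\;
\For{$i=1,\dots,n$}{
Rebalance the slots by Lemma~\ref{lem:rebalance}; call the result $\bB^i$, and let $\gamma_i=\gamma(\bB^i)$\;
Let $A_i$ be a most expensive slot and $C_i$ a cheapest slot\;
$Z_i\gets\{e\in R: c_i(e)=0\}$\;
$D_i\gets\{e\in Z_i: c_j(e)>0\text{ for all }j>i\}$\;
\eIf{$c(D_i)\geq\gamma_i$}{
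$X_i\gets C_i\cup Z_i$; delete slot $C_i$; $R\gets R\setminus Z_i$ \tcp*{$i$ is low}
}{
$X_i\gets A_i$; delete slot $A_i$; move $D_i$ from $R$ to slot $C_i$ \tcp*{$i$ is high}
}
\If{$i<n$}{Merge the remaining slots into $\kappa_{i+1}$ slots by Lemma~\ref{lem:merge}\;}
}
\KwOut{The allocation $\bX$}
\end{algorithm}

We call agent $i$ \emph{low} or \emph{high} according to the branch taken in her round.
If $i$ is high, then $\gamma_i>0$, so $A_i$ and $C_i$ are different slots.

\begin{lemma}\label{lem:pool}
At the start of round $i$, every chore $e$ in a slot satisfies $c_j(e)=c(e)>0$ for all $j\geq i$, and every chore in $R$ is free for some $j\geq i$.
The algorithm allocates every chore.
\end{lemma}
\begin{proof}
Both invariants hold for $i=1$.
In round $i<n$, only chores of $D_i$ can enter a slot, and these are costly to all later agents.
Both branches remove $D_i$ from $R$, so every chore left in $R$ is free for a later agent.
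In round $n$, there is a single slot, $\gamma_n=0$ and $Z_n=R$.
Agent $n$ therefore receives all remaining chores.
\end{proof}

\begin{lemma}\label{lem:monotone}
For all $i<j$, we have $\gamma_j\leq\gamma_i$ and
\[
\frac{H(\bB^j)}{w_j}\leq\frac{H(\bB^i)}{w_i},\qquad
\frac{L_\theta(\bB^j)}{w_j}\geq\frac{L_\theta(\bB^i)}{w_i}\quad\text{for }\theta=0\text{ and for all }\theta\geq\gamma_i.
\]
\end{lemma}
\begin{proof}
Consider $j=i+1$.
Deleting a slot does not increase $H$ or decrease any $L_\theta$.
The same holds for moving $D_i$ to $C_i$, because this happens only if $c(C_i)+c(D_i)<H(\bB^i)$.
The spread is thus at most $\gamma_i$ before merging, and by Lemma~\ref{lem:merge} also afterwards.
Lemmas~\ref{lem:merge} and~\ref{lem:rebalance} now give the claims.
The general case follows by induction, as $\theta\geq\gamma_i$ implies $\theta\geq\gamma_{i+1}$.
\end{proof}

\begin{theorem}\label{thm:positive}
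For restricted additive chores and weights that form a divisibility chain, Algorithm~\ref{alg:chain} computes a WEFX allocation in polynomial time.
\end{theorem}
\begin{proof}
Fix $i<j$, and let $Y$ be the slot of $\bB^j$ that agent $j$ receives.
Then $c_j(X_j)=c(Y)$.
We check both directions between $i$ and $j$.

\paragraph{Agent $j$ towards agent $i$.}
If $i$ is high, Lemma~\ref{lem:pool} gives $c_j(X_i)=H(\bB^i)$.
If $i$ is low, then $c_j(X_i)\geq c(C_i)+c(D_i)\geq H(\bB^i)$.
By Lemma~\ref{lem:monotone},
\[
\frac{c_j(X_j)}{w_j}\leq\frac{H(\bB^j)}{w_j}\leq\frac{H(\bB^i)}{w_i}\leq\frac{c_j(X_i)}{w_i}.
\]

\paragraph{A low agent $i$ towards agent $j$.}
No chore in a slot of $\bB^i$ is free for $i$, and she takes all her free chores from the pool.
Hence $c_i(Y)=c(Y)$, and
\[
\frac{c_i(X_j)}{w_j}\geq\frac{L_0(\bB^j)}{w_j}\geq\frac{L_0(\bB^i)}{w_i}=\frac{c_i(X_i)}{w_i}.
\]

\paragraph{A high agent $i$ towards agent $j$.}
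Let $\theta=\gamma_i>0$.
A chore that moves from the pool to a slot in a round $\ell\geq i$ has inherent cost at most $c(D_\ell)<\gamma_\ell\leq\theta$.
Every chore $e\in Y$ with $c(e)\geq\theta$ was therefore already in a slot of $\bB^i$, so $c_i(e)=c(e)$.
Lemma~\ref{lem:monotone} and the stability of $\bB^i$ give
\[
\frac{c_i(X_j)}{w_j}\geq\frac{c^{\geq\theta}(Y)}{w_j}\geq\frac{L_\theta(\bB^j)}{w_j}\geq\frac{L_\theta(\bB^i)}{w_i}\geq\frac{\hat c(A_i)}{w_i}=\frac{\hat c_i(X_i)}{w_i}.
\]

Thus $\bX$ is WEFX.
The number of slots can be exponential in the input length, but at most $m$ of them are nonempty.
We store these together with the number of empty slots.
Each merge and each rebalancing step then takes polynomial time, and there are $O(nm^5)$ of them.
\end{proof}

Theorems~\ref{thm:negative} and~\ref{thm:positive} together give the characterization.

\begin{corollary}
Every restricted additive instance with weights $\bw$ has a WEFX allocation if and only if $\bw$ is a divisibility chain.
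\end{corollary}

\section{Approximate WEFX for Arbitrary Weights}

\begin{corollary}\label{cor:approx}
For restricted additive chores with $d$ distinct weights, a $2^{1-1/d}$-WEFX allocation can be computed in polynomial time.
\end{corollary}
\begin{proof}
The numbers $\log_2w_i$ occupy at most $d$ points modulo $1$, so some cyclic gap between consecutive points has length at least $1/d$.
Let $h$ be an agent whose point ends this gap.
Then $\log_2(w_i/w_h)$ has fractional part at most $1-1/d$ for every $i$.
The weights $w_i'=w_h2^{\lfloor\log_2(w_i/w_h)\rfloor}$ form a divisibility chain and satisfy $w_i'\leq w_i\leq2^{1-1/d}w_i'$.
We find $h$ by trying all agents and apply Theorem~\ref{thm:positive} to $\bw'$.
The output satisfies
\[
\frac{\hat c_i(X_i)}{w_i}\leq\frac{\hat c_i(X_i)}{w_i'}\leq\frac{c_i(X_j)}{w_j'}\leq2^{1-1/d}\cdot\frac{c_i(X_j)}{w_j}.\qedhere
\]
\end{proof}

The next instance tunes the restricted additive example of~\cite{LWZ26b} and extends it to $n$ agents.
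Let $\varphi=(1+\sqrt5)/2$.

\begin{proposition}\label{prop:lower}
For every $n\geq2$ and $1\leq\alpha<\sqrt\varphi$, some restricted additive instance with $n$ agents and two distinct weights has no $\alpha$-WEFX allocation.
\end{proposition}
\begin{proof}
Let $w_n=\sqrt\varphi$ and $w_i=1$ for $i<n$.
There are $n$ unit chores, each costing $1$ to everyone.
There are also small chores of total inherent cost $1/\varphi$, each of inherent cost $\varepsilon<\varphi-\alpha\sqrt\varphi$, which are costly only to agent $n$.
Suppose that $\bX$ is $\alpha$-WEFX.

If an agent $i<n$ holds a unit chore and any further chore, then $\hat c_i(X_i)\geq1$.
Every other agent $j$ then needs at least $w_j/\alpha$ unit chores.
So every agent has at least one and agent $n$ has at least two, which is impossible.
Hence each agent $i<n$ holds either a single unit chore or only small chores.

If all of them hold a single unit chore, then $\hat c_n(X_n)=1+1/\varphi-\varepsilon=\varphi-\varepsilon>\alpha w_n$, while $c_n(X_1)=1$.
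Otherwise, some $i<n$ holds no unit chore and agent $n$ holds at least two.
Then $\hat c_n(X_n)/w_n\geq1/\sqrt\varphi>\alpha/\varphi\geq\alpha\,c_n(X_i)$.
Both cases violate $\alpha$-WEFX.
\end{proof}

\section{Conclusion and Open Problems}
The WEFX guarantee for binary chores extends to restricted additive chores exactly when the weights form a divisibility chain.
We have not determined the optimal approximation factor on this domain under arbitrary weights; over all $n$, it lies between $\sqrt\varphi$ and $2$.
Our general counterexample uses three inherent costs, and we do not know whether two suffice for every weight vector that is not a chain.
It would also be interesting to classify the weight vectors that guarantee WEFX for bi-valued chores.

\end{document}
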